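\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{How early can the transfer entropy peak in a time-delayed linear system?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An interaction delay $\tau$ is often estimated by maximizing the transfer entropy over the prediction horizon. We determine how far this estimate can fall below $\tau$ in the unidirectional linear model studied by Barnett and Seth and by Rosinberg, Tarjus, and Munakata. For a positive coupling, a fixed noise correlation $|\rho|<1/\sqrt2$, and long delays, we prove that the maximum never occurs before $2\tau/3$, up to a logarithmic correction. The constant $2/3$ is attained for every positive $\rho$ in this range, however small, and it is replaced by $1$ when $\rho\le0$. For $|\rho|$ close to $1$ no such bound exists: we construct systems whose maximum stays at a bounded horizon as $\tau\to\infty$.
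\end{abstract}

\maketitle

\section{Introduction}

Signals need time to travel through neural circuits, regulatory networks, or the climate system, and this time must usually be inferred from recorded fluctuations. Since the maxima of cross-correlation functions can be misleading~\cite{RPK2014}, a popular alternative is to compute the transfer entropy (TE)~\cite{S2000} as a function of the prediction horizon $h$, and to take the position $h^*$ of its maximum as an estimate of the delay $\tau$~\cite{VWLP2011}.

Little has been proved about this procedure. Wibral {\it et al.}~\cite{W2013} established a maximum property in discrete time, but for a different quantity, in which the source is shifted while the horizon is kept equal to one step. Failures of TE-based delay estimators have been observed in simulations of chaotic systems~\cite{C2017} and of narrow-band signals~\cite{DGI2022}. The analytical studies of correlations in \cite{CRST2019,CDS2026} concern the magnitude of the TE and do not bound the position of its maximum.

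Our starting point is the work of Rosinberg, Tarjus, and Munakata~\cite{RTM2018} on a model introduced by Barnett and Seth~\cite{BS2017}, in which an Ornstein-Uhlenbeck process drives a linear target after a delay. They pointed out that a correlation $\rho$ between the two noises leads to a nontrivial Wiener-Hopf problem, which they solved numerically by means of rational approximations. They argued qualitatively that the TE should increase up to $h\approx\tau$. In their examples $h^*$ depends little on $\rho$ and lies just beyond $\tau$, provided that $\tau$ is much larger than the position $h_0$ of the maximum in the absence of delay.

We ask how far these observations can be turned into a guarantee, within the same model and with the coupling taken positive. For $|\rho|<1/\sqrt2$, we confirm that $h^*/\tau\to1$ when $\tau\to\infty$ with all the other parameters fixed. The worst case over these parameters, however, is discontinuous in $\rho$. The smallest limiting value of $h^*/\tau$ is $1$ for $-1/\sqrt2<\rho\le0$, and it is exactly $2/3$ for $0<\rho<1/\sqrt2$ (Theorem \ref{Th1}). For $|\rho|$ close to $1$, even the statement at fixed parameters fails, as $h^*$ can stay bounded when $\tau\to\infty$ (Theorem \ref{Th2}). The maxima in these examples are shallow, so we also construct one, for $\rho$ close to $1$, that lies near $0.742\,\tau$ and exceeds the TE at $h=\tau$ by more than $13\%$ (Theorem \ref{Th3}). In all three constructions $\tau/h_0$ is arbitrarily large.

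The paper is organized as follows. Section \ref{Sec:Setup} introduces the model and a form of the Wiener-Hopf factorization suited to long delays. In Sec. \ref{Sec:Moderate} we derive the lower bound and show that it is attained. The examples with strongly correlated noises are built in Sec. \ref{Sec:Strong}, and Sec. \ref{Sec:Summary} summarizes the results. Two estimates are proved in the Appendices.

\section{Setup}
\label{Sec:Setup}

\subsection{Model and finite-horizon TE}

We consider the stationary solution of
\begin{align}
\label{EqModel}
\dot X_1(t)=-aX_1(t)+cX_2(t-\tau)+\xi_1(t)\,,\qquad \dot X_2(t)=-bX_2(t)+\xi_2(t)\,,
\end{align}
where $a,b>0$ and $\xi_1,\xi_2$ are Gaussian white noises of unit intensity with correlation $\rho\in(-1,1)$. Changing the sign of $X_2$ maps $(\rho,c)$ to $(-\rho,-c)$, so we take $c>0$. We write
\begin{align}
\gamma=\rho c\,,\qquad q=c^2-\gamma^2\,,\qquad r=\sqrt{b^2+c^2}\,,\qquad
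\varphi(t)=\Theta(t)\int_0^tdt'\,e^{-a(t-t')-bt'}\,,
\end{align}
where $\Theta$ is the step function. Transforms are defined by $\hat g(s)=\int dt\,e^{-st}g(t)$, with $s=i\omega$ unless otherwise stated.

Let $\sigma(h)$ be the variance of $X_1(h)$ given the whole past of both processes up to time $0$, and let $\sigma'(h)$ be its variance given the past of $X_1$ alone. As in \cite{RTM2018}, the prime is a label; time derivatives are denoted by dots. The finite-horizon TE from $X_2$ to $X_1$ is~\cite{BBS2009,RTM2018}
\begin{align}
T(h)=\tfrac12\ln Q(h)\,,\qquad Q(h)=\sigma'(h)/\sigma(h)\ge1\,,
\end{align}
with
\begin{align}
\label{EqSigma}
\sigma(h)=\int_0^hdt\,\Big\{\big[e^{-at}+\gamma\varphi(t-\tau)\big]^2+q\,\varphi(t-\tau)^2\Big\}\,,\qquad
\sigma'(h)=\int_0^hdt\,f(t)^2\,.
\end{align}
Here $f$, called $H'_{11}$ in \cite{RTM2018}, is the causal minimum-phase function such that $|\hat f|^2$ is the power spectrum of $X_1$. This spectrum is $S/(a^2+\omega^2)$, where
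\begin{align}
\label{EqS}
S=\frac{|D|^2+q}{z}\,,\qquad D(s)=s+b+\gamma e^{-s\tau}\,,\qquad z=b^2-s^2\,.
\end{align}
The function $T$ is continuously differentiable for $h>0$ and tends to $0$ as $h\to0$ and as $h\to\infty$. We call any global maximizer $h^*$ a {\it peak}, without assuming that it is unique.

For $\tau=0$ one has $f=e^{-at}+(\nu_0-b)\varphi$ with $\nu_0=[(b+\gamma)^2+q]^{1/2}$. Using $\dot\varphi=e^{-at}-b\varphi$, one finds $\sigma'-\sigma=(\nu_0-b-\gamma)\varphi^2$. A peak $h_0$ of the undelayed system thus maximizes $\varphi^2/\sigma$ and cannot lie beyond the maximum of $\varphi$:
\begin{align}
\label{Eqh0}
h_0\le\frac{\ln(b/a)}{b-a}\qquad(h_0\le1/b\ \text{ if }a=b)\,.
\end{align}

\subsection{Wiener-Hopf factorization}

For a function $\ell$ on $t>0$, let ${\cal E}[\ell]=\sum_{n\ge1}\ell^{*n}/n!$, where $*$ is the convolution on the half-line. The value of ${\cal E}[\ell]$ at time $t$ only involves $\ell$ on $(0,t]$.

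The function $S$ is positive, and $S-1$ is the transform of
\begin{align}
R(t)=\frac{c^2}{2b}e^{-b|t|}+\gamma e^{-b(|t|-\tau)}\Theta(|t|-\tau)\,.
\end{align}
By the Wiener-L\'evy theorem, $\ln S=\hat\ell$ for an even integrable function $\ell$. The unique minimum-phase factorization $S=K(s)K(-s)$ with $K(\infty)=1$ is then given by $K=\exp\int_0^\infty dt\,e^{-st}\ell(t)$~\cite{K1962}. Hence $K-1$ and $1/K-1$ are the transforms of $k={\cal E}[\ell]$ and $\bar k={\cal E}[-\ell]$, and
\begin{align}
\label{Equ}
f(t)=e^{-at}u(t)\,,\qquad u(t)=1+\int_0^tdt'\,e^{at'}k(t')\,.
\end{align}
For $t>0$, the relation $K(s)=S/K(-s)$ reads $k(t)=R(t)+\int_0^\infty dt'\,\bar k(t')R(t+t')$. Since $\dot R+bR=\gamma\delta(t-\tau)$ for $t>0$, we obtain
\begin{align}
\label{EqMirror}
\dot k(t)+bk(t)=\gamma\,\bar k(\tau-t)\qquad(0<t<\tau)\,,
\end{align}
and $k(t)=[k(\tau^-)+\gamma]e^{-b(t-\tau)}$ for $t>\tau$. The latter relation gives
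\begin{align}
\label{EqAfter}
f(\tau+v)=f(\tau)e^{-av}+[k(\tau^-)+\gamma]\varphi(v)\qquad(v\ge0)\,.
\end{align}

To isolate the dependence on $\tau$, we treat $e^{-s\tau}$ as an independent phase, as is customary in the spectral theory of equations with a large delay~\cite{LWY2011}. Let $M$ be the larger root of
\begin{align}
\label{EqM}
M^2-(z+c^2)M+\gamma^2z=0\,,\qquad\text{that is,}\qquad(M-z)(M-c^2)=qz\,,
\end{align}
and let $w=\gamma(b-s)/M$. On the imaginary axis $M>z$. Moreover, $|w|^2=\gamma^2z/M^2$ is the ratio of the two roots and vanishes at infinity, so that $\sup|w|<1$. By expanding the square one checks that $S=(M/z)|1+we^{-s\tau}|^2$. Therefore
\begin{align}
\label{EqSplit}
\ell(t)=\ell_\infty(t)+\lambda(t)+\lambda(-t)\,,\qquad\hat\ell_\infty=\ln(M/z)\,,\qquad\hat\lambda=\ln(1+we^{-s\tau})\,.
\end{align}
The function $\ell_\infty$ is integrable, again by the Wiener-L\'evy theorem, and does not depend on $\tau$. We denote by $K_\infty$, $k_\infty$, $\bar k_\infty$, $u_\infty$, and $f_\infty$ the functions obtained when $\ell$ is replaced by $\ell_\infty$.

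\section{Moderately correlated noises}
\label{Sec:Moderate}

In this section and in the Appendices we fix $\rho$ with $\alpha\equiv1-2\rho^2>0$, and we take $1/r$ as the time unit, so that $b^2+c^2=1$. The letter $C$ stands for positive constants that depend on $\rho$ only and may change from line to line, and $A\asymp B$ means $B/C\le A\le CB$. We always assume that $\tau$ exceeds a sufficiently large constant of this kind. All the estimates are thus uniform in $a$, $b$, and $c$. We set
\begin{align}
\mu=\min(a,b)\,,\qquad d=\sqrt{b^2+\alpha c^2}=\sqrt{1-2\gamma^2}\,,\qquad L=\ln(1/c)\,,
\end{align}
and note that $\mu\le b\le d$ and $\sqrt\alpha\le d\le1$.

\subsection{The kernel before the delay}

We write $k=k_\infty+p$ for $0<t<\tau$. It is shown in Appendix \ref{App:Pos} that
\begin{align}
\label{Eqkinf}
\frac{c^2e^{-bt}}{C(1+c^2t)}\le\ell_\infty(t)\le k_\infty(t)\le Cc^2(1+c^2t)^Ce^{-bt}\qquad(t>0)\,.
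\end{align}
For $\rho=0$ one has $p=0$, so we estimate $p$ for $\rho\ne0$.

We first continue $M$ into the strip $0\le{\rm Re}\,s\le x$, where $x=d-1/\tau$. In terms of $P=M-\gamma^2$, Eq. (\ref{EqM}) reads
\begin{align}
P-\gamma^2q/P=\zeta\,,\qquad\zeta=d^2-s^2\,.
\end{align}
In the strip, ${\rm Re}\,\zeta\ge d/\tau+\omega^2$ with $\omega={\rm Im}\,s$. The two roots $P$ and $-\gamma^2q/P$ have nonzero real parts of opposite signs, so the root with ${\rm Re}\,P>0$ is analytic. From ${\rm Re}\,\zeta=(1-\gamma^2q/|P|^2){\rm Re}\,P$ we see that ${\rm Re}\,P\ge{\rm Re}\,\zeta$ and $|P|^2>\gamma^2q$. Since $M=z+q+\gamma^2q/P$ and $z+q=\zeta+\gamma^2$, it follows that
\begin{align}
\label{EqMbounds}
\min(|M|,|z+q|)\ge\frac{1+\omega^2}{C\tau}\,,\qquad|M-z-q|\le\min(c^2,C\tau c^4)\,.
\end{align}
In particular $|w|\le C\tau/(1+|\omega|)$, and $|we^{-s\tau}|\le C\tau e^{-d\tau}\le1/2$ on the line ${\rm Re}\,s=x$. By the maximum principle, $|we^{-s\tau}|<1$ in the whole strip. The inversion contour for $\lambda$ can therefore be moved to ${\rm Re}\,s=x$.

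On this line we subtract $\ln(1+w_0e^{-s\tau})$, where $w_0=\gamma/(b+s)$. This function is analytic and $O(|e^{-s\tau}/s|)$ for ${\rm Re}\,s\ge x$, so its inverse transform vanishes for $t<\tau$. For $|t|<\tau$ we get
\begin{align}
\label{EqLambdaInt}
\lambda(t)=\int_{x-i\infty}^{x+i\infty}\frac{ds}{2\pi i}\,(w-w_0)\,e^{-s(\tau-t)}\big[1+O(\tau e^{-d\tau})\big]\,,\qquad
w-w_0=-\frac{\gamma(M-z)}{(b+s)M}\,.
\end{align}
By Eq. (\ref{EqMbounds}), $|w-w_0|\le C\tau c^3(1+|\omega|)^{-3}$. Hence $\tilde\lambda(t)\equiv\lambda(t)+\lambda(-t)$ satisfies
\begin{align}
\label{EqLambda}
|\tilde\lambda(t)|\le Ae^{dt}\,,\qquad A=C\tau c^3e^{-d\tau}\qquad(0<t<\tau)\,.
\end{align}
Then $|\tilde\lambda^{*n}(t)|\le A^nt^{n-1}e^{dt}/(n-1)!$, which gives $|{\cal E}[\tilde\lambda]-\tilde\lambda|\le C\tau A^2e^{dt}$. Equation (\ref{EqSplit}) implies $p={\cal E}[\tilde\lambda]+k_\infty*{\cal E}[\tilde\lambda]$, and we conclude with Eq. (\ref{Eqkinf}) that
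\begin{align}
\label{Eqp}
|p(t)|\le\tau^Cc^3e^{-d(\tau-t)}\qquad(0<t<\tau)\,.
\end{align}
Thus $p$ is a precursor that builds up shortly before the delayed signal arrives.

At weak coupling, $c\le\tau^{-2}$, we also need its sign. With $\nu=\sqrt{b^2+q}$, Eq. (\ref{EqMbounds}) gives
\begin{align}
w-w_0=-\frac{\gamma q}{(b+s)(\nu^2-s^2)}+O\Big(\frac{\tau^3c^5}{(1+|\omega|)^3}\Big)\,.
\end{align}
The pole at $s=\nu$ contributes $-\gamma q\,e^{-\nu(\tau-t)}/[2\nu(b+\nu)]$ to Eq. (\ref{EqLambdaInt}). As $b$, $d$, and $\nu$ are all equal to $1+O(c^2)$, we obtain $\lambda(t)=-\frac14\gamma q\,e^{-(\tau-t)}[1+O(1/\tau)]$ for $|t|<\tau$. Since $k_\infty\le Cc^2$ on $(0,\tau)$ in this regime, the ratio $p/\tilde\lambda$ is uniformly close to $1$. Therefore
\begin{align}
\label{EqWeak}
k_\infty(t)\asymp c^2e^{-t}\,,\qquad-{\rm sgn}(\rho)\,p(t)\asymp c^3e^{-(\tau-t)}\qquad(0<t<\tau,\ c\le\tau^{-2})\,.
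\end{align}

Finally, for any $c$, Eqs. (\ref{Eqkinf}) and (\ref{EqLambda}) show that $\ell\asymp c^2$ on $(0,1]$, where consequently $\bar k(t)=-\ell(t)+O(c^4t)$. There is thus a number $t_0\in(0,1]$, depending only on $\rho$, such that
\begin{align}
\label{Eqkbar}
\bar k(t)\le-c^2/C\qquad(0<t\le t_0)\,.
\end{align}

\subsection{Lower bound on the position of the peak}

For $h\le\tau$, let $\langle\cdot\rangle_h$ be the average over $t\in[0,h]$ with the normalized weight $e^{-2at}/\sigma(h)$. Equations (\ref{EqSigma}) and (\ref{Equ}) give
\begin{align}
\label{EqQdot}
Q(h)=\langle u^2\rangle_h\,,\qquad\dot Q(h)=\frac{e^{-2ah}}{\sigma(h)}\big[u(h)^2-\langle u^2\rangle_h\big]\,.
\end{align}
If $k>0$ on $(0,h)$, then $u$ increases from $1$ and $\dot Q(h)>0$. For $\rho=0$ this already shows that $h^*>\tau$, and we now take $\rho\ne0$.

Two things are needed for an early peak. The precursor must be strong enough to stop the growth of the TE, and it must be weak enough not to create a higher maximum near $\tau$. We express each requirement as an inequality.

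\subsubsection{Condition for a stationary point}

Suppose that $\dot Q(h)=0$ for some $h\le\tau$. Then $k_\infty(t)\le|p(t)|$ for some $t<h$, and Eqs. (\ref{Eqkinf}) and (\ref{Eqp}) yield
\begin{align}
\label{EqIb}
e^{-bh}\le\tau^Cc\,e^{-d(\tau-h)}\,.
\end{align}
In particular, $h\ge2$.

When $a<b$, the same inequality holds with $b$ replaced by $a$. Indeed, Eq. (\ref{Eqp}) gives $|u-u_\infty|\le\epsilon\equiv\tau^Cc^3e^{ah-d(\tau-h)}$ on $[0,h]$. Set $U=u_\infty(h)$, so that $1\le u_\infty\le U$ on this interval. From $|u(h)|=\langle u^2\rangle_h^{1/2}$ we get
\begin{align}
U-2\epsilon\le\langle u_\infty^2\rangle_h^{1/2}\le\big(U\langle u_\infty\rangle_h\big)^{1/2}\le\tfrac12\big(U+\langle u_\infty\rangle_h\big)\,,
\end{align}
that is, $4\epsilon\ge\langle U-u_\infty\rangle_h$. Since $a<1$, the interval $[0,1]$ has weight at least $e^{-2}/\tau$, and on it $U-u_\infty\ge\int_1^2dt\,k_\infty\ge c^2/C$. Hence $\epsilon\ge c^2/(C\tau)$, which is the claimed inequality.

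In all cases Eq. (\ref{EqIb}) thus holds with $\mu$ in place of $b$. Taking logarithms, we obtain
\begin{align}
\label{EqI}
(d+\mu)(\tau-h)\le\mu\tau-L+C\ln\tau\,.
\end{align}

\subsubsection{Condition for a global maximum}

Suppose now that $h\le\tau-1$ is a peak. For $h\le t\le\tau$ we write
\begin{align}
f(t)=f(h)e^{-a(t-h)}+y(t)\,,\qquad y(t)=\int_h^tdt'\,e^{-a(t-t')}k(t')\,.
\end{align}
Stationarity means that $f(h)^2=Q(h)e^{-2ah}$, and $Q(\tau)\le Q(h)$ means that $\int_h^\tau dt\,f^2\le Q(h)\int_h^\tau dt\,e^{-2at}$. Expanding $f^2$, we find
\begin{align}
\label{EqEnergy}
\int_h^\tau dt\,y^2\le2\sqrt{Q(h)}\int_h^\tau dt\,e^{-at}|y|\,.
\end{align}

Consider the right-hand side. Young's inequality gives $\sqrt{Q(h)}\le1+\int_0^\tau dt\,|k|\le\tau^C$. By Eqs. (\ref{Eqkinf}) and (\ref{EqIb}), $k_\infty$ obeys the bound (\ref{Eqp}) on $[h,\tau)$, and so does $k$. Therefore $|y(t)|\le\tau^Cc^3e^{-d(\tau-t)}/(1+a)$. Since $d\ge\mu$, we have $e^{-at-d(\tau-t)}\le e^{-\mu\tau}e^{-(a-\mu)t}$, and the integral of the last factor over $[0,\tau]$ is at most $C\tau/(1+a)$. The right-hand side of Eq. (\ref{EqEnergy}) is thus at most $\tau^Cc^3e^{-\mu\tau}/(1+a)^2$.

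For the left-hand side we use the exact relation (\ref{EqMirror}), which gives $(\partial_t+a)(\partial_t+b)y=\gamma\bar k(\tau-t)$. Let $\chi\ge0$ be a smooth function of fixed shape and unit integral, supported in $(\tau-t_0,\tau)$. Equation (\ref{Eqkbar}) and two integrations by parts yield
\begin{align}
\frac{c^3}{C}\le\Big|\int dt\,y\,(a-\partial_t)(b-\partial_t)\chi\Big|\le C(1+a)\Big(\int_h^\tau dt\,y^2\Big)^{1/2}.
\end{align}
The factors $1+a$ cancel in Eq. (\ref{EqEnergy}), and we are left with $c^3\le\tau^Ce^{-\mu\tau}$, or
\begin{align}
\label{EqII}
\mu\tau\le3L+C\ln\tau\,.
\end{align}

\subsubsection{Combining the two conditions}

Eliminating $L$ between Eqs. (\ref{EqI}) and (\ref{EqII}) gives $(d+\mu)(\tau-h)\le\frac23\mu\tau+C\ln\tau$. Eliminating $\mu\tau$ instead gives $(d+\mu)(\tau-h)\le2L+C\ln\tau$. Since $d\ge\max(\mu,\sqrt\alpha)$, every peak satisfies
\begin{align}
\label{EqLower}
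\tau-h^*\le\frac\tau3+C\ln\tau\qquad\text{and}\qquad\tau-h^*\le C(L+\ln\tau)\,,
\end{align}
the case $h^*>\tau-1$ being trivial.

For $\rho<0$ we can say more. If $c\le\tau^{-2}$, Eq. (\ref{EqWeak}) shows that $k>0$ on $(0,\tau)$, and so $h^*>\tau$. Otherwise $L\le2\ln\tau$. In both cases $\tau-h^*\le C\ln\tau$.

\subsection{Systems that attain the bound}

Let $\rho>0$, and choose
\begin{align}
\label{EqExample}
a=b=\sqrt{1-c^2}\,,\qquad c=e^{-L}\,,\qquad\tau/3+\ln\tau\le L\le\tau-2\ln\tau\,.
\end{align}
Equation (\ref{EqWeak}) applies, and on $[0,\tau]$ it gives
\begin{align}
u=1+U_+-U_-\,,\qquad U_+(t)\asymp c^2t\,,\qquad U_-(t)\asymp c^3e^{-\tau}(e^{2t}-1)\,.
\end{align}
Since $U_-\le Ce^{\tau-3L}\le C\tau^{-3}$, the function $u$ is positive. Put $h_1=(\tau+L)/2+\ln\tau$, which is at most $\tau$. For $h_1\le h\le\tau$ we have $U_-(h)\ge c^2\tau^2/C$ and $U_+(h)\le Cc^2\tau$, so that
\begin{align}
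0<u(h)\le1-c^2\tau^2/C\,,\qquad\langle u^2\rangle_h^{1/2}\ge1-\langle U_-\rangle_h\ge1-C\tau c^3e^{-\tau}\,.
\end{align}
By Eq. (\ref{EqQdot}), $\dot Q<0$ on $[h_1,\tau]$.

The TE does not recover after the delay. We have just seen that $0<f(\tau)<e^{-a\tau}$. Since $e^{-\tau}\le c/\tau^2$, Eq. (\ref{EqWeak}) also gives $-k(\tau^-)\asymp c^3$, so that $0<k(\tau^-)+\gamma<\gamma$. Comparing Eq. (\ref{EqAfter}) with Eq. (\ref{EqSigma}), we get $f^2<\dot\sigma$ for $h>\tau$. As $Q\ge1$, it follows that $\dot Q=(f^2-Q\dot\sigma)/\sigma<0$.

All the stationary points thus lie below $h_1$. They also obey Eq. (\ref{EqI}), in which $\mu$ and $d$ are now $1+O(c^2)$. We finally obtain
\begin{align}
\label{EqPosition}
h^*=\frac{\tau+L}{2}+O(\ln\tau)\,,
\end{align}
whereas $h_0\le1/b\le2$ by Eq. (\ref{Eqh0}). As $L$ runs through the range (\ref{EqExample}), every number in $[2/3,1]$ arises as a limit of $h^*/\tau$.

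Appendix \ref{App:Upper} supplies the complementary bound $h^*\le\tau+2\sqrt\tau$. Restoring the time unit, we have proved the following.

\begin{theorem}
\label{Th1}
Fix $\rho$ with $|\rho|<1/\sqrt2$. There is a constant $C=C(\rho)$ such that the following holds whenever $r\tau\ge C$.

(i) For all $a,b,c>0$ with $b^2+c^2=r^2$, every peak satisfies
\begin{align}
\frac23\tau-\frac Cr\ln(r\tau)\le h^*\le\tau+2\sqrt{\tau/r}\qquad\text{and}\qquad h^*\ge\tau-\frac Cr\ln\frac{r^2\tau}{c}\,.
\end{align}
In particular, $h^*/\tau\to1$ when $\tau\to\infty$ with $a,b,c$ fixed.

(ii) If $\rho\le0$, every peak also satisfies $h^*\ge\tau-(C/r)\ln(r\tau)$.

(iii) If $\rho>0$, there are $a,b,c>0$ with $b^2+c^2=r^2$ for which $h_0\le2/r$ and $T(h)$ is strictly decreasing for all $h\ge\frac23\tau+(C/r)\ln(r\tau)$.
\end{theorem}

\section{Strongly correlated noises}
\label{Sec:Strong}

The lower bound rests on the positivity of $k_\infty$. We now show that the bound itself breaks down as $|\rho|\to1$. The conventions of Sec. \ref{Sec:Moderate} on units and constants are dropped.

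Both constructions use a first-order formula. Let $f=f_0+f_0*{\cal E}[\ell_1]$, where $f_0$ is causal and square integrable, $\ell_1$ is even and integrable, and $\eta=\int_0^hdt\,|\ell_1|\le1$. Young's inequality on $[0,h]$ bounds all the terms of order two or more in $\ell_1$. The linear term in $\int_0^hdt\,f^2$ is $\int_0^hdt\int_0^hdt'\,f_0(t)\ell_1(t-t')f_0(t')$. Hence
\begin{align}
\label{EqFirst}
\frac{\int_0^hdt\,f^2}{\int_0^hdt\,f_0^2}=1+\int\frac{d\omega}{2\pi}\,\hat\ell_1(i\omega)\,G_h(\omega)+O(\eta^2)\,,\qquad
G_h(\omega)=\frac{\big|\int_0^hdt\,e^{i\omega t}f_0(t)\big|^2}{\int_0^hdt\,f_0^2}\,,
\end{align}
with an absolute constant in the remainder. Note that $0\le G_h\le h$ and $\int d\omega\,G_h=2\pi$.

\subsection{A peak that does not follow the delay}

\subsubsection{The limit of infinite delay}

We first fix $a,b,c,\rho$ and let $\tau\to\infty$. Let $\lambda_-(t)=\lambda(t)\Theta(-t)$. By Eq. (\ref{EqSplit}), on the imaginary axis,
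\begin{align}
\hat f=\hat f_\infty\,(1+we^{-s\tau})\,\exp(-2i\,{\rm Im}\,\hat\lambda_-)\,.
\end{align}
The series $\hat\lambda=-\sum_{n\ge1}(-w)^ne^{-ns\tau}/n$ converges in mean square, uniformly in $\tau$. In the time domain its $n$th term is a fixed square-integrable function shifted by $n\tau$, and so $\|\lambda_-\|_2\to0$. Since $\hat f_\infty$ and $w$ are bounded,
\begin{align}
\label{EqEcho}
\|f-f_\infty-g(\cdot-\tau)\|_2\to0\,,\qquad\text{where}\qquad\hat g=w\hat f_\infty=\frac{\gamma\hat\varphi(s)}{K_\infty(-s)}\,.
\end{align}
The last equality follows from $M=zK_\infty(s)K_\infty(-s)$. Overlaps between shifted and unshifted functions tend to zero. Hence, uniformly in $h$,
\begin{align}
\sigma'(h)=\int_0^hdt\,f_\infty^2+\int_{-\infty}^{h-\tau}dt\,g^2+o(1)\,,\qquad
\sigma(h)=\sigma_0(h)+\int_{-\infty}^{h-\tau}dt\,c^2\varphi^2+o(1)\,,
\end{align}
where $\sigma_0(h)=(1-e^{-2ah})/(2a)$. For fixed $h$, $Q(h)$ thus tends to $Q_\infty(h)=\sigma_0(h)^{-1}\int_0^hdt\,f_\infty^2$.

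Let $W=\int_{-\infty}^\infty dt\,(g^2-c^2\varphi^2)_+$, where $(\cdot)_+$ is the positive part. For fixed $H$ and all $h\ge H$, we have $\sigma'-\sigma\le\|f_\infty\|_2^2-\sigma_0(H)+W+o(1)$, and $\sigma\ge\sigma_0(H)$ once $\tau\ge H$. Therefore
\begin{align}
\limsup_{\tau\to\infty}\,\sup_{h\ge H}Q(h)\le\frac{\|f_\infty\|_2^2+W}{\sigma_0(H)}\,.
\end{align}
As $H\to\infty$, the right-hand side tends to $Q_\infty(\infty)+2aW$. The peaks consequently stay bounded if there is a horizon $h_2$ such that
\begin{align}
\label{EqCriterion}
Q_\infty(h_2)-Q_\infty(\infty)>2aW\,.
\end{align}

\subsubsection{Choice of the parameters}

We fix $a$, set $c^2=b^2+1$, and consider any sequence along which $b\to\infty$ and $qb^2\to0$. Equation (\ref{EqM}) gives
\begin{align}
M-z=\tfrac12\Big[\sqrt{(\omega^2-1)^2+4qz}-(\omega^2-1)\Big]\,.
\end{align}
This is at most $1+\sqrt{qz}$, and at most $qz/(\omega^2-1)$ when $\omega^2>1$. Thus both $b^2(M/z-1)$ and $b^2\ln(M/z)$ converge to $(1-\omega^2)_+$ and are bounded by a fixed multiple of $1/(1+\omega^2)$. In particular, $\sup|\ell_\infty|$ and $\|\ell_\infty\|_2$ are $O(b^{-2})$.

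We compute $Q_\infty(h)$ at fixed $h$ from Eq. (\ref{EqFirst}) with $\ell_1=\ell_\infty$ and $f_0=e^{-at}$, for which
\begin{align}
G_h(\omega)=\frac{2a}{a^2+\omega^2}\,\frac{\cosh ah-\cos\omega h}{\sinh ah}\,.
\end{align}
Parseval's identity gives $Q_\infty(\infty)=1+(a/\pi)\int d\omega\,(M/z-1)/(a^2+\omega^2)$. Subtracting, we find
\begin{align}
\label{EqOvershoot}
b^2\big[Q_\infty(h)-Q_\infty(\infty)\big]\to\frac{2a}{\pi}\,\frac{e^{-ah}\Gamma(0)-\Gamma(h)}{\sinh ah}\,,\qquad
\Gamma(h)=\int_0^1d\omega\,\frac{1-\omega^2}{a^2+\omega^2}\cos\omega h\,.
\end{align}
Two integrations by parts show that $h^2\Gamma(h)=-2\cos h/(1+a^2)+o(1)$ as $h\to\infty$. We take for $h_2$ a multiple of $2\pi$ that is large enough for $\Gamma(h_2)<0$. The limit in Eq. (\ref{EqOvershoot}) is then positive.

It remains to show that $W=o(b^{-2})$. Since $M>z$, we have ${\rm Re}\ln K_\infty\ge0$ on the imaginary axis. This has two consequences. First, $K_\infty(a)\ge1$, by the Poisson formula. Second, $|1/K_\infty-1|\le|\ln K_\infty|$ on the axis, so that $\|\bar k_\infty\|_2=O(b^{-2})$. By Eq. (\ref{EqEcho}),
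\begin{align}
g(t)=\gamma\varphi(t)+\gamma\int_0^\infty dt'\,\bar k_\infty(t')\varphi(t+t')\,.
\end{align}
The quantities $\|c\varphi\|_1=c/(ab)$ and $\sup c\varphi\le c/b$ stay bounded, and so does $\|c\varphi\|_2$. Young's inequality then gives $\int_{-\infty}^0dt\,g^2=O(b^{-4})$, and the Cauchy-Schwarz inequality gives $g(0)=O(b^{-2})$. For $t>0$, the identity $\varphi(t+t')=e^{-at'}\varphi(t)+e^{-bt}\varphi(t')$ yields
\begin{align}
g(t)=\frac{\gamma\varphi(t)}{K_\infty(a)}+g(0)e^{-bt}\,.
\end{align}
Thus $|g|\le c\varphi+|g(0)|e^{-bt}$, and positive times contribute $O(b^{-3})$ to $W$. Hence $W=O(b^{-3})$, and Eq. (\ref{EqCriterion}) eventually holds along the sequence. As the sequence was arbitrary, we arrive at the following result.

\begin{theorem}
\label{Th2}
For every $a>0$ there are $b_0,\epsilon_0>0$ with the following property. If $b\ge b_0$, $c=\sqrt{b^2+1}$, and $0<1-\rho^2\le\epsilon_0b^{-4}$, then there is a finite $H$, independent of $\tau$, such that every peak satisfies $h^*<H$ for all sufficiently large $\tau$.
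\end{theorem}

Both signs of $\rho$ are allowed. For these fixed systems, $h^*/\tau$ tends to zero as the delay grows.

\subsection{A pronounced early peak}

The overshoot in Eq. (\ref{EqOvershoot}) is small. To obtain an early peak that stands out from the rest of the curve, we approach the threshold at which the spectral formula for the TE rate ceases to be valid~\cite{RTM2018}.

We take $\tau$ as the time unit. Let $\omega_0\in(\pi/2,\pi)$ solve $\omega_0\cot\omega_0=-b$, and let $\gamma_c=\sqrt{b^2+\omega_0^2}$. By Hayes' theorem~\cite{H1950}, $D(s)$ has no zero with ${\rm Re}\,s\ge0$ when $0<\gamma<\gamma_c$. For $\gamma=\gamma_c$, its only zeros on the imaginary axis are $\pm i\omega_0$. We regard $\gamma$ and $q$ as independent parameters, with $c=\sqrt{\gamma^2+q}$ and $\rho=\gamma/c$, and take three successive limits.

First, let $q\to0$ with $0<\gamma<\gamma_c$. Since $D/(s+b)$ is minimum-phase, Eq. (\ref{EqS}) shows that $f=f_0+f_0*{\cal E}[\ell_1]$, with
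\begin{align}
f_0(t)=e^{-at}+\gamma\varphi(t-1)\,,\qquad\hat\ell_1=\ln(1+q/|D|^2)\,.
\end{align}
As $|D|^{-2}$ is the transform of an integrable function, $\|\ell_1\|_1=O(q)$. Equations (\ref{EqSigma}) and (\ref{EqFirst}) then give, uniformly in $h>0$,
\begin{align}
\label{EqSmallq}
\frac{2T(h)}{q}\to\int\frac{d\omega}{2\pi}\,\frac{G_h(\omega)}{|D(i\omega)|^2}-\frac{\int_0^hdt\,\varphi(t-1)^2}{\int_0^hdt\,f_0^2}\,.
\end{align}
The last ratio is at most $\gamma^{-2}$.

Second, let $\gamma$ increase to $\gamma_c$. The mass $(2\pi)^{-1}\int d\omega\,|D|^{-2}$ diverges by Fatou's lemma, while the mass outside any neighborhood of $\pm\omega_0$ stays bounded. The even function $G_h(\omega)$ is bounded and Lipschitz in $(\omega,\gamma)$, uniformly in $h$, because $f_0=e^{-at}$ on $[0,1]$ and both $f_0$ and $\partial_\gamma f_0$ decay exponentially. After division by the total mass, the right-hand side of Eq. (\ref{EqSmallq}) therefore tends uniformly to $G_h(\omega_0)$.

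Third, let $b\to\infty$ with $a=1/b$ and $\gamma=\gamma_c$. Then $\omega_0\to\pi$ and $\gamma_c/b\to1$, and $f_0(t)$ converges boundedly to $1+\Theta(t-1)$ for $t\ne1$. An elementary integration gives $G_h(\omega_0)\to(4/\pi^2)\Psi(h)$, where
\begin{align}
\label{EqPsi}
\Psi(h)=\frac{\sin^2(\pi h/2)}{h}\quad(h\le1)\,,\qquad\Psi(h)=\frac1{4h-3}\quad(h\ge1)\,.
\end{align}
This convergence is uniform on compact subsets of $(0,\infty)$, and small $h$ are controlled by $G_h\le h$. For large $h$, note that the total variation of $f_0$ on $(0,\infty)$ is at most $1+2\gamma_c/b$. The numerator of $G_h(\omega_0)$ is then uniformly bounded, whereas the denominator increases with $h$ and tends to $4h-3$. The convergence is thus uniform for all $h>0$. Finally, $\Psi(1)=1$, and $h_0\to0$ by Eq. (\ref{Eqh0}).

Choosing $b$, then $\gamma$, and then $q$, we obtain our last result.

\begin{theorem}
\label{Th3}
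For every $\tau>0$ and $\epsilon>0$, there are $a,b,c>0$ and $\rho\in(0,1)$ such that $h_0<\epsilon\tau$ and
\begin{align}
\sup_{h>0}\Big|\frac{T(h)}{T(\tau)}-\Psi(h/\tau)\Big|<\epsilon\,.
\end{align}
\end{theorem}

The function $\Psi$ has a unique maximum, at the root $h\approx0.742$ of $\tan(\pi h/2)=\pi h$, where $\Psi\approx1.138$. The peaks of these systems therefore approach $0.742\,\tau$ as $\epsilon\to0$.

\section{Summary}
\label{Sec:Summary}

Does a long delay guarantee that the finite-horizon TE peaks near it? In the model (\ref{EqModel}) with $c>0$, the answer depends on the correlation between the noises. For $-1/\sqrt2<\rho\le0$, the ratio $h^*/\tau$ tends to $1$ as $r\tau\to\infty$, uniformly in $a$, $b$, and $c$. For $0<\rho<1/\sqrt2$, this remains true for each fixed system, in agreement with the numerical results of \cite{RTM2018}, but in the worst case the delay is underestimated by one third. For $|\rho|$ close to $1$, there are fixed systems whose peak does not follow the delay at all. The condition $\tau\gg h_0$ is therefore not sufficient.

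These statements concern the exact TE, so they describe a bias that more data cannot remove. The TE is small in absolute value in all our examples, and we have not studied its estimation from finite time series. Nor do the examples make the delay unidentifiable, since $\tau$ still appears in the power spectrum (\ref{EqS}). They limit what can be learned from the position of the maximum alone. We have not determined the smallest $|\rho|$ for which a bounded peak can occur. Theorems \ref{Th1} and \ref{Th2} place this threshold in the interval $[1/\sqrt2,1)$.

\appendix

\section{Bounds on the kernel at infinite delay}
\label{App:Pos}

In this appendix we prove Eq. (\ref{Eqkinf}). We regard $M$ as a function of $z>0$. The discriminant of Eq. (\ref{EqM}) is $\Delta=(z+\alpha c^2)^2+\beta^2c^4$, where $\beta=\sqrt{1-\alpha^2}$. Using $dM/dz=(M-\gamma^2)/\sqrt\Delta$ and $\gamma^2/M=(z+c^2-\sqrt\Delta)/(2z)$, we find
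\begin{align}
-\frac{d}{dz}\ln\frac Mz=\frac1{2z}+\frac{c^2-z}{2z\sqrt\Delta}\,.
\end{align}
Now $\Delta^{-1/2}=\int_0^\infty dy\,e^{-zy}j(c^2y)$, where $j(v)=e^{-\alpha v}J_0(\beta v)$ and $J_0$ is the Bessel function. Integrating from $z$ to $\infty$ gives
\begin{align}
\label{EqSub}
\ln\frac Mz=\int_0^\infty\frac{dy}{y}\,e^{-zy}\,m(c^2y)\,,\qquad m(v)=\frac12\Big[1-j(v)+\int_0^vdv'\,j(v')\Big]\,.
\end{align}
For $\rho=0$, this reduces to $m(v)=1-e^{-v}$.

The integral $\int_0^vdv'\,J_0(v')$ is positive for all $v>0$~\cite{C1937} and tends to $1$, so it is $\asymp\min(v,1)$. Writing $e^{-\alpha v'}=\int_{v'}^\infty dy\,\alpha e^{-\alpha y}$, which uses $\alpha>0$, we get
\begin{align}
\int_0^vdv'\,j(v')=\int_0^\infty dy\,\alpha e^{-\alpha y}\int_0^{\min(v,y)}dv'\,J_0(\beta v')
\asymp\int_0^\infty dy\,\alpha e^{-\alpha y}\min(v,y,1/\beta)\asymp\min(v,1)\,.
\end{align}
Since also $0\le1-j(v)\le C\min(v,1)$, we have $m(v)\asymp1-e^{-v}$.

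For $z=b^2+\omega^2$, the inverse Fourier transform of $e^{-zy}$ is a positive Gaussian. Equation (\ref{EqSub}) thus shows that $\ell_\infty$ is pointwise comparable to its value at $\rho=0$, where $K_\infty=(s+1)/(s+b)$:
\begin{align}
\ell_\infty(t)\asymp\frac{e^{-bt}-e^{-t}}{t}\qquad(t>0)\,.
\end{align}
As $c^2/2\le1-b\le c^2$, this gives the first inequality in Eq. (\ref{Eqkinf}). The second follows from $\ell_\infty>0$. For the third, choose an integer $n\le C$ such that $\ell_\infty\le n(e^{-bt}-e^{-t})/t$. Then $k_\infty$ is at most the inverse transform of $[(s+1)/(s+b)]^n-1$, so that
\begin{align}
k_\infty(t)\le e^{-bt}\sum_{i=1}^n\binom ni\frac{(1-b)^it^{i-1}}{(i-1)!}\le Cc^2(1+c^2t)^{n-1}e^{-bt}\,.
\end{align}

\section{Upper bound on the position of the peak}
\label{App:Upper}

We show that $h^*\le\tau+2\sqrt\tau$ under the assumptions of Sec. \ref{Sec:Moderate}. Let $Y(v)$ be the difference between the conditional means of $X_1(\tau+v)$ given the past of both processes and given the past of $X_1$ alone. Its mean square is $\sigma'(\tau+v)-\sigma(\tau+v)$. For $v\ge0$, Eq. (\ref{EqModel}) gives $X_1(\tau+v)=e^{-av}X_1(\tau)+c\varphi(v)X_2(0)$ plus terms linear in the noises at positive times. Hence $Y(v)$ is a random linear combination of $e^{-av}$ and $\varphi(v)$. Since $\varphi(2v)=\theta(v)\varphi(v)$ with $\theta(v)=e^{-av}+e^{-bv}$, we have
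\begin{align}
Y(2v)=\theta(v)Y(v)-e^{-(a+b)v}Y(0)\,.
\end{align}

Suppose that $h^*=\tau+2v$ with $v\ge\sqrt\tau$. We have $Q(h^*)>1$, because $k>0$ near $t=0$. The mean square of $Y(t)$ is at most $[Q(h^*)-1]\sigma(\tau+t)$, with equality at $t=2v$. The triangle inequality then gives
\begin{align}
\label{EqThree}
\sqrt{\sigma(\tau+2v)}\le\theta(v)\sqrt{\sigma(\tau+v)}+e^{-(a+b)v}\sqrt{\sigma(\tau)}\,.
\end{align}
We rule this out for large $v$ by distinguishing two cases according to the value of $\bar\mu=\max(a,b)$.

Assume first that $\bar\mu v\le v^{1/4}$. Then $b$ is small and $c\ge1/2$. Let $I(t)=c^2\int_0^tdt'\,\varphi^2$. From $\varphi(t)\ge te^{-\bar\mu t}$ we get $I(2v)\ge v^{9/4}/C$. From $\varphi(2t)=\theta(t)\varphi(t)$ we get $I(2v)\ge2\theta(v)^2I(v)$. By Eq. (\ref{EqSigma}) and the triangle inequality, $|\sqrt{\sigma(\tau+t)}-\sqrt{I(t)}|\le\sqrt{\tau+t}\le2v$ for $0\le t\le2v$. Equation (\ref{EqThree}) then implies $(1-2^{-1/2})\sqrt{I(2v)}\le Cv$, which contradicts the lower bound on $I(2v)$.

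Assume now that $\bar\mu v>v^{1/4}$, and set $\epsilon=e^{-\bar\mu v}$ and $B=\sigma(\tau+2v)/\sigma(\tau+v)$. Since $\sigma$ is increasing, Eq. (\ref{EqThree}) gives $1\le\sqrt B\le e^{-\mu v}+2\epsilon$. It follows that $B-1\le8\epsilon$ and $\mu v\le4\epsilon$, whence $\mu(\tau+2v)\le12v\epsilon\le1$. We have $\varphi\le1/\bar\mu$ everywhere, and $\varphi(t)\ge e^{-\mu t}(1-e^{-\bar\mu t})/\bar\mu\ge1/(C\bar\mu)$ on $[v,2v]$. Moreover, $\dot\sigma(t)\asymp e^{-2at}+c^2\varphi(t-\tau)^2$.

If $\mu=a$, then $\dot\sigma$ is comparable to its supremum throughout $[\tau+v,\tau+2v]$, and $B-1\ge v/[C(\tau+v)]\ge1/(Cv)$. If $\mu=b$, then $c\ge1/2$ and $\sigma(\tau+v)\le C(1/a+v/a^2)$. The increment of $\sigma$ over $[\tau+v,\tau+2v]$ is at least $v/(Ca^2)$, so that $B-1\ge v/[C(a+v)]$. In either case $B-1\ge(\bar\mu v)^{-4}/C$. This is incompatible with $B-1\le8e^{-\bar\mu v}$ for large $v$, which completes the proof.

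\end{document}
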